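# A short proof of Németh's convergence theorem for complementarity problems on isotone projection cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be an isotone projection cone in a real Hilbert space $H$, and let $f:K\to H$ be continuous and pseudomonotone decreasing. S.Z. Németh proved that the recursion $x^{n+1}=P_K(x^n-f(x^n))$, started at any $x^0\in K$ with $f(x^0)\in K$, converges to a solution of the complementarity problem defined by $K$ and $f$. His proof quotes the regularity of such cones. We give a short, complete proof from the definition of the projection, in which a one-line inner product estimate takes the place of that result. His two theorems on nonzero solutions follow, under their original hypotheses, in a few lines each.

*Keywords:* Nonlinear complementarity problems; Isotone projection cones; Iterative methods; Pseudomonotone decreasing mappings

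## 1. Introduction

Given a closed convex cone $K$ in a real Hilbert space $H$, with dual cone $K^*$, and a mapping $f:K\to H$, the nonlinear complementarity problem $NCP(f,K)$ asks for a point $x^*$ with

$$x^*\in K,\qquad f(x^*)\in K^*,\qquad \langle x^*,f(x^*)\rangle=0 .$$

A classical way to look for one is the recursion

$$x^{n+1}=P_K\big(x^n-f(x^n)\big),\qquad x^0\in K, \tag{1}$$

where $P_K$ is the metric projection onto $K$. Isac and A.B. Németh [1,2] studied such recursions on pointed cones whose projection preserves the order of the cone, called isotone projection cones. For these cones, S.Z. Németh [3, Theorem 1] proved that (1) converges to a solution if $f$ is continuous and pseudomonotone decreasing and $f(x^0)\in K$. Under these hypotheses $0$ is always a solution, so the substance of the theorem is the norm convergence of the iterates.

The proof in [3] shows that the iterates decrease. It then quotes from [2] that $K$ is *regular*, meaning that every decreasing sequence in $K$ converges. Finally, it identifies the limit through the continuity of $P_K$ and the fixed point formulation of $NCP(f,K)$. The convergence is thus contained in the quoted result. The standard route to regularity in a reflexive space goes through normality of the cone, weak compactness and a Dini type theorem; see [4, Examples 2.3(a)]. Later work on isotone iterations also relies on regularity; see, for example, [5, Lemma 3].

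Here we obtain the whole theorem from the inequality

$$0\le P_K(x-v)\le x\qquad (x,v\in K).$$

The choice $v=f(x)$ makes the iterates decrease. The choice $x=0$ shows that vectors of $K$ have nonnegative inner products. Together these give $\|x^n-x^m\|^2\le\|x^n\|^2-\|x^m\|^2$ for $m\ge n$, so the iterates form a Cauchy sequence.

The individual ingredients have precedents. The descent step is that of [3], and the inclusion $K\subseteq K^*$ is due to [1]; the argument we use for it also appears in [6, Theorem 3.2]. The Cauchy estimate is a familiar Hilbert space device, used for instance for monotone sequences of orthogonal projections. The closest computation we know in the present setting is [6, Eq. (13)], which gives the estimate for a single step and uses it to recognize solutions. A single-step estimate yields only square summable increments, whereas the order lets us compare $x^n$ with all later iterates. What we contribute is the resulting self-contained proof.

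The section "Preliminaries" fixes the terminology. The section "Main results" proves the three theorems of [3], with the same numbering, and ends with a version for variable step sizes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is a nonempty closed convex cone. Its *dual cone* is

$$K^*=\{y\in H:\ \langle x,y\rangle\ge0\ \text{ for all }x\in K\}.$$

We write $x\le y$ for $y-x\in K$. The order intervals $[a,b]=(a+K)\cap(b-K)$ are closed. The cone is *pointed* if $K\cap(-K)=\{0\}$.

For $z\in H$, the point of $K$ nearest to $z$ is denoted by $P_K(z)$. A pointed $K$ is an *isotone projection cone* if $x\le y$ implies $P_K(x)\le P_K(y)$ for all $x,y\in H$. Convergence means norm convergence unless stated otherwise.

## 3. Main results

We need only the textbook description of the nearest point in a cone, which goes back to Moreau [7]. We include its proof. Theorem 1 uses only the necessity part.

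**Lemma 1.** *Let $z\in H$ and $p\in K$. Then $p=P_K(z)$ if and only if*

$$p-z\in K^*\quad\text{and}\quad\langle p,p-z\rangle=0. \tag{2}$$

**Proof.** Let $p=P_K(z)$ and $y\in K$. The function $t\mapsto\|p+ty-z\|^2$ is minimal on $[0,\infty)$ at $t=0$, and when $y=p$ it is minimal there on $[-1,\infty)$. Differentiating at $0$ gives (2). Conversely, (2) implies $\|y-z\|^2=\|y-p\|^2+2\langle y,p-z\rangle+\|p-z\|^2\ge\|p-z\|^2$ for all $y\in K$. $\square$

**Definition 1** ([3]). A mapping $f:K\to H$ is *pseudomonotone decreasing* if $0\le x\le y$ and $f(y)\in K$ imply $f(x)\in K$.

**Theorem 1.** *Let $K\subseteq H$ be an isotone projection cone, let $f:K\to H$ be continuous and pseudomonotone decreasing, and let $x^0\in K\cap f^{-1}(K)$. Then the sequence (1) is decreasing, lies in $K\cap f^{-1}(K)$, and converges to a solution $x^*$ of $NCP(f,K)$.*

**Proof.** For $x,v\in K$ we have $x-v\le x$ and $P_K(x)=x$, so isotonicity gives

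$$0\le P_K(x-v)\le x. \tag{3}$$

Take $x=0$ in (3). Since $K$ is pointed, $P_K(-v)=0$, and so $v\in K^*$ by (2). Thus $K\subseteq K^*$.

By pseudomonotonicity, $f(x)\in K$ for every $x\in[0,x^0]$. Taking $v=f(x)$ in (3), we see that a step of (1) sends such an $x$ into $[0,x]$. Hence the iterates decrease and stay in $[0,x^0]$.

For $m\ge n$, both $x^m$ and $x^n-x^m$ belong to $K$, so their inner product is nonnegative. Therefore

$$\|x^n-x^m\|^2\le\langle x^n-x^m,\,x^n+x^m\rangle=\|x^n\|^2-\|x^m\|^2. \tag{4}$$

By (4), the numbers $\|x^n\|^2$ decrease, and so they converge. By (4) again, $\{x^n\}$ is a Cauchy sequence. Its limit $x^*$ lies in $[0,x^0]$, whence $f(x^*)\in K\subseteq K^*$. Finally, (2) gives

$$\langle x^{n+1},\,x^{n+1}-x^n+f(x^n)\rangle=0,$$

and letting $n\to\infty$ yields $\langle x^*,f(x^*)\rangle=0$. $\square$

The limit in Theorem 1 may be $0$. The next two theorems give conditions that exclude this.

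**Theorem 2.** *Let $K\subseteq H$ be an isotone projection cone and let $f:K\to H$ be continuous and pseudomonotone decreasing. Let $\hat x\in K\cap f^{-1}(K)$ and $u\ge\hat x$, and put $S=[\hat x,u]\cap f^{-1}(K)$. Suppose that*

$$\hat x\le P_K\big(x-f(x)\big)\quad\text{for all }x\in S. \tag{5}$$

*Then $\hat x$ solves $NCP(f,K)$, and for every $x^0\in S$ the sequence (1) converges to a solution $x^*\in[\hat x,u]$. If $\hat x\ne0$, then $x^*\neq0$.*

**Proof.** By Theorem 1, the iterates decrease, stay in $f^{-1}(K)$ and converge to a solution $x^*$. If $x^n\in S$, then (5) gives $\hat x\le x^{n+1}\le x^n\le u$, so $x^{n+1}\in S$. Hence $\hat x\le x^*\le x^0\le u$. The choice $x^0=\hat x$ forces $x^*=\hat x$, so $\hat x$ is a solution. The last assertion follows from $0\le\hat x\le x^*$ and pointedness. $\square$

**Definition 2** ([3]). Let $L>0$. A mapping $f:K\to H$ is *projection order weakly $L$-Lipschitz* if $0\le x\le y$ implies $P_K(Lx-f(x))\le P_K(Ly-f(y))$.

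**Theorem 3.** *Let $K\subseteq H$ be an isotone projection cone and $L>0$. Let $f:K\to H$ be continuous, pseudomonotone decreasing and projection order weakly $L$-Lipschitz, and let $\hat x$ solve $NCP(f,K)$. For every $x^0\ge\hat x$ with $f(x^0)\in K$, the sequence*

$$x^{n+1}=P_K\big(x^n-f(x^n)/L\big)$$

*converges to a solution $x^*\ge\hat x$ of $NCP(f,K)$. If $\hat x\neq0$, then $x^*\ne0$.*

**Proof.** Theorem 1 applies to $f/L$, whose complementarity problem has the same solutions. So the sequence converges to a solution $x^*$. Lemma 1 gives

$$L\hat x=P_K\big(L\hat x-f(\hat x)\big),\qquad Lx^{n+1}=P_K\big(Lx^n-f(x^n)\big).$$

By Definition 2, $\hat x\le x^n$ therefore implies $\hat x\le x^{n+1}$. Hence $0\le\hat x\le x^*$, and pointedness gives the last assertion. $\square$

The proof of Theorem 1 never passes to a limit inside $P_K$. As a result, it adapts to variable step sizes and a weaker continuity assumption.

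**Proposition 1.** *Let $K\subseteq H$ be an isotone projection cone and $x^0\in K$. Suppose that $f:K\to H$ maps $[0,x^0]$ into $K$, and that $f(y^n)\to f(y)$ weakly whenever $y^n\to y$ in $[0,x^0]$. If $\lambda_n>0$ and $\sum_n\lambda_n=\infty$, then the sequence $x^{n+1}=P_K(x^n-\lambda_nf(x^n))$ converges in norm to a solution of $NCP(f,K)$.*

**Proof.** Use (3) with $v=\lambda_nf(x^n)$, and then (4), as in Theorem 1. The iterates decrease to a limit $x^*\in[0,x^0]$, and $f(x^*)\in K\subseteq K^*$. Since $0\le x^*\le x^{n+1}$ and $f(x^n)\in K^*$, we obtain from (2) that

$$0\le2\lambda_n\langle x^*,f(x^n)\rangle\le2\lambda_n\langle x^{n+1},f(x^n)\rangle=2\langle x^{n+1},x^n-x^{n+1}\rangle\le\|x^n\|^2-\|x^{n+1}\|^2 .$$

Thus $\sum_n\lambda_n\langle x^*,f(x^n)\rangle<\infty$. The nonnegative numbers $\langle x^*,f(x^n)\rangle$ tend to $\langle x^*,f(x^*)\rangle$, and this limit must be $0$ because $\sum_n\lambda_n=\infty$. $\square$

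## 4. Conclusions

We have proved the main theorem of [3] under its original hypotheses, in a real Hilbert space of any dimension. The proof uses the nearest point conditions (2), the order inequality (3), the estimate (4) and the completeness of $H$.

The main saving is in the convergence step. Estimate (4) applies to any decreasing sequence in $K$, so it proves in one line the regularity that [3] quotes, with no normality, weak compactness or Dini type theorem. We have not examined the proof of regularity in [2], and we claim no priority for that fact or for the estimate on its own. A smaller saving is in the identification of the limit, which needs neither the continuity of $P_K$ nor the fixed point formulation of the problem.

## References

[1] G. Isac, A.B. Németh, Isotone projection cones in Hilbert spaces and the complementarity problem, Boll. Unione Mat. Ital. B (7) 4 (1990) 773–802.

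[2] G. Isac, A.B. Németh, Projection methods, isotone projection cones, and the complementarity problem, J. Math. Anal. Appl. 153 (1) (1990) 258–275.

[3] S.Z. Németh, Iterative methods for nonlinear complementarity problems on isotone projection cones, J. Math. Anal. Appl. 350 (1) (2009) 340–347.

[4] J. Glück, Increasing sequences in ordered Banach spaces – new theorems and open problems, arXiv:2409.19768, 2024.

[5] S.Z. Németh, G. Zhang, Extended Lorentz cones and mixed complementarity problems, J. Global Optim. 62 (3) (2015) 443–457; numbering as in arXiv:1405.7835.

[6] S.Z. Németh, Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems, arXiv:2608.21005, 2026.

[7] J.J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, C. R. Acad. Sci. Paris 255 (1962) 238–240.
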